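# Implied Bounds and False Convergence of Interior-Point Methods for Nonconvex QCQPs

Claude

*Autonomous unpublished manuscript*

## Abstract

Bounds implied by quadratic equalities can make an interior-point method certify nonstationary points. We prove that this behavior is typical for constant-modulus quadratic programs in $n$ complex variables whose real coordinates carry the bounds $[-1,1]$. The method is a line-search barrier method with exactly linearized equalities and unrelaxed bounds. For every Hermitian objective matrix and almost every linear term, it drives the unscaled Karush–Kuhn–Tucker (KKT) residual to zero. Yet from a uniformly random feasible start, with probability at least $1-1/\sqrt{\pi n}$, it stays a positive distance from every stationary point.

We then consider quadratically constrained quadratic programs (QCQPs) whose essential constraints have independent active gradients. A Hall-type condition on the curvature subspaces of the implied inequalities excludes nonstationary limits of barrier minimizers. Every family of nonzero subspaces violating it occurs in a QCQP with such a limit. Relaxing the inequalities by $\delta\to0$ at barrier parameter $\mu\to0$ excludes false limits throughout this class exactly when $\mu^2/\delta\to0$. Finally, we give a sharp stationarity certificate at feasible points that holds for every quadratic description of the feasible set.

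**Keywords:** nonconvex QCQP, interior-point methods, redundant constraints, stopping criteria, constant-modulus optimization

**MSC Classification:** 90C26, 90C30, 90C46, 90C51

## 1 Introduction

An implied inequality leaves the feasible set unchanged, but it can divide the region in which an interior-point method moves. It can also supply a diverging multiplier that hides a descent direction from the stopping test. When both effects occur, the method reports success at a point that is not stationary. We show that this is the usual outcome on a standard class of QCQPs, identify the configurations of constraints that permit it, and give two sharp remedies.

The question comes from an experiment of Akoa [1, Section 7.6]. On radio-beamforming QCQPs, deleting bounds implied by quadratic equalities improved the attained objective by a median of about 16%. The final points obtained with and without those bounds passed the same independent, unscaled KKT test. One explanation is that the runs selected different stationary points. Our results show that passing the test does not justify this conclusion, however small the tolerance.

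The first result concerns the following method, specified in Section 3.1.

**Algorithm 1.** Outline of the line-search barrier method

1. Fix the barrier parameter and form a Newton matrix that is positive definite on the null space of the equality Jacobian.
2. Compute a direction satisfying the linearized equalities.
3. Shorten the step to stay inside the bounds, and backtrack on an exact penalty function.
4. Reduce the barrier parameter when the KKT residual is comparable to it.

Apply it to a Hermitian quadratic objective over $|z_1|=\dots=|z_n|=1$, with real and imaginary parts bounded by one. The bounds cut this torus into $4^n$ chambers. Theorem 3.3 proves that the method never leaves its initial chamber and nevertheless passes the KKT test at every tolerance. For almost every linear term, the fraction of chambers containing any stationary point is at most

$$
4^{-n}\binom{2n}{n}\le\frac1{\sqrt{\pi n}}.
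$$

Many implied inequalities are harmless. Assume that the essential constraints have independent active gradients. To each implied inequality that touches the equality manifold tangentially, we attach the range $V_i$ of its tangent curvature. Theorem 4.1 shows that a limit of barrier minimizers is stationary if

$$
\dim\sum_{i\in I}V_i>|I|\qquad\text{for every nonempty set } I \text{ of these inequalities.}
$$

Theorem 4.2 shows that, for nonzero subspaces, no weaker condition on them suffices. In particular, coordinate bounds create false limits of barrier minimizers on products of circles, but not on products of higher-dimensional spheres.

Section 5 gives the remedies. The residual test omits the term $\sqrt{2K\gamma}$, where $\gamma$ is the complementarity gap and $K$ bounds the negative curvature of the Lagrangian. Including this term gives a certificate valid for every description. It also yields the exact amount of bound relaxation needed to exclude false limits. Neither remedy requires knowing which inequalities are implied.

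The closest earlier work is the counterexample of Wächter and Biegler [16], and the confinement argument in Lemma 3.1 is their mechanism. Their iterates remain infeasible, so the residual reveals the failure. Related stalling is studied in [6]. Here every barrier stage succeeds, and the failure affects almost every instance of a problem class. Gould and Toint [10] exhibit barrier minimizers whose limit is a KKT point violating a second-order condition; our limits violate the first-order condition. Redundant constraints can lengthen central paths in linear programming [7], and false convergence of semidefinite solvers is reported in [12].

It is known that vanishing KKT residuals need not give a KKT limit. The weakest constraint qualifications that do give one have been characterized through continuity properties of cones [2, 3]. Our criterion concerns barrier minimizers and uses only derivatives at the limit point. Its sufficiency proof is related to the index conditions for abnormal problems in [4]. Bound relaxation is an established safeguard [18], and Haeser, Hinder and Ye [11] relate bounded multipliers to reducing infeasibility and complementarity at the same rate. The threshold proved here also covers schedules whose multipliers diverge.

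## 2 Implied inequalities and stationarity

Consider

$$
\min f(x)\quad\text{subject to}\quad g_i(x)\le0\ (i=1,\dots,m),\qquad h(x)=0,\tag{1}
$$

with quadratic functions and feasible set $F$. Write $Q_i=\nabla^2g_i$ and $H_j=\nabla^2h_j$, and let $J$ be the Jacobian of $h$. For $\lambda\ge0$, let $L=f+\lambda^Tg+\nu^Th$ and $H_L=\nabla^2_{xx}L$. The residual used in [1] is

$$
\mathcal R(x,\lambda,\nu)=\max\Big\{\|[g(x)]_+\|_\infty,\ \|h(x)\|_\infty,\ \|\nabla_xL\|_\infty,\ \max_i|\lambda_ig_i(x)|\Big\}.
$$

Let $T_F(x)$ be the Bouligand tangent cone at $x\in F$, and set

$$
\chi(x)=\max\{-\nabla f(x)^Tv:\ v\in T_F(x),\ \|v\|\le1\}.
$$

We call $x$ *stationary* if $\chi(x)=0$. This notion depends only on $f$ and $F$. Every local minimizer is stationary, as is every KKT point of any description of $F$.

Problem (1) is *regular up to redundancy* if the equalities and a subset of the inequalities define $F$ and have linearly independent active gradients (LICQ) at each feasible point. We call these constraints *essential* and the other inequalities *implied*.

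Under LICQ the tangent cone is the linearized cone, and each tangent vector at $x$ is a limit of tangent vectors along any feasible sequence converging to $x$. Hence $\chi$ is lower semicontinuous on $F$.

A *barrier minimizer* is a local minimizer of $f-\mu\sum_i\log(-g_i)$ on $\{h=0,\ g<0\}$. A *false limit* is a nonstationary limit of points whose residual tends to zero. The simplest example is

$$
\min\ ct\quad\text{subject to}\quad w-\tfrac12t^2=0,\qquad w\ge0,\tag{2}
$$

with $c>0$. It has no stationary point. Nevertheless $t=2\mu/c$ is a strict barrier minimizer, with $\lambda=\nu=c^2/(2\mu)$ and $\mathcal R=\mu$.

Below, $C$ denotes a constant independent of the iteration index. Its value may change between occurrences.

## 3 False convergence under constant-modulus constraints

Identify $z\in\mathbb C^n$ with its real coordinates $x\in\mathbb R^{2n}$. For Hermitian $Q$ and $b\in\mathbb C^n$, consider

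$$
\min\ z^*Qz+2\operatorname{Re}(b^*z)\quad\text{subject to}\quad h_j=\tfrac12(|z_j|^2-1)=0,\qquad -1\le x_l\le1.\tag{3}
$$

The equalities satisfy LICQ and imply all the bounds. If the bounds are deleted, every accumulation point of a sequence with $\mathcal R\to0$ is stationary.

### 3.1 The line-search barrier method

Put $\beta(u)=-\log(1-u^2)$, $\phi_\mu(x)=f(x)+\mu\sum_l\beta(x_l)$ and $s_l=1-|x_l|$. Then

$$
|\beta'(x_l)|\le s_l^{-1},\qquad \beta''(x_l)\ge s_l^{-2}\ge1.\tag{4}
$$

Algorithm 1 runs through any sequence $\mu\downarrow0$, starting each stage at the output of the preceding one. A stage has constants $\Gamma\ge1$, $\vartheta>0$ and $\tau\in(0,1)$, and an initial penalty $\rho>0$. All may depend on $\mu$. An iteration consists of the following steps.

1. Choose a symmetric $W$ and a diagonal $D$ such that
$$
\|W\|\le\Gamma,\qquad \Gamma^{-1}\le D_l/\beta''(x_l)\le\Gamma,\qquad W+\mu D\succeq\vartheta I\ \text{ on }\ker J.
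$$
2. Solve
$$
(W+\mu D)d+J^T\nu=-\nabla\phi_\mu(x),\qquad Jd=-h(x).\tag{5}
$$
End the stage if $\mathcal R\le2\mu$, using $\nu$ and the bound multipliers $\mu/(1\mp x_l)$.
3. Double $\rho$ as often as needed to obtain $\Delta:=\nabla\phi_\mu^Td-\rho\|h\|_1\le-\tfrac12\vartheta\|d\|^2$.
4. Take the largest $\alpha\le1$ for which every bound slack retains the fraction $1-\tau$ of its value. Halve $\alpha$ until $\phi_\mu+\rho\|h\|_1$ decreases by at least $\alpha|\Delta|/2$. Replace $x$ by $x+\alpha d$.

Step 1 admits primal and safeguarded primal–dual barrier Hessians. It also admits bounded Lagrangian Hessians with inertia corrections or persistent difference-of-convex corrections. Conditions of this kind are used in [17] and [1, Theorem 5.1]. The method has no restoration phase, second-order correction, dual regularization or bound relaxation.

### 3.2 Confinement and termination

Let

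$$
U=\{x\in(-1,1)^{2n}:\ h(x)\ge0\}.
$$

No coordinate vanishes on $U$, because its partner would then have absolute value at least one. The sign patterns divide $U$ into $4^n$ sets, which we call *chambers*.

**Lemma 3.1 (Confinement)** *Let $x\in U$, $Jd=-h(x)$ and $0<\alpha\le1$. If $x+\alpha d\in(-1,1)^{2n}$, then $x+\alpha d$ lies in the chamber of $x$.*

*Proof* Let $d_j$ be the part of $d$ corresponding to $z_j$. For $0\le a\le\alpha$,

$$
h_j(x+ad)=(1-a)h_j(x)+\tfrac12a^2|d_j|^2\ge0.\tag{6}
$$

The whole segment lies in $U$, so no coordinate changes sign. □

The lemma does not depend on the objective, the Hessian approximation or the acceptance test, and it survives the addition of other constraints. The identity in (6) also shows that a method started outside $U$ enters it at its first full step.

The usual argument that barrier iterates stay away from the bounds assumes independence of the active gradients [17]. That assumption fails in (3), so we give a direct proof.

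**Lemma 3.2 (Every stage terminates)** *From any starting point in $U$, a stage of Algorithm 1 is well defined and ends after finitely many iterations.*

*Proof* On $U$ the rows of $J$ are orthogonal and have norm at least one, so (5) has a unique solution. Step 3 ends when $h\ne0$. When $h=0$, equation (5) gives $\Delta\le-\vartheta\|d\|^2$. If $d=0$, then $\mathcal R=\mu$ and the stage has ended. Otherwise $\Delta<0$ is the directional derivative of the penalty function, and step 4 ends. Lemma 3.1 keeps the iterates in one chamber.

Suppose that the stage is infinite. Constants in this proof may depend on the stage.

*Bounded directions.* Write $(u,v)$ for the coordinates of $z_j$, and define the corresponding part of a vector $e$ by

$$
(e_u,e_v)=-h_j\,\frac{(u/D_u,\ v/D_v)}{u^2/D_u+v^2/D_v}.
$$

Then $Je=-h$ and $De\perp\ker J$. Since $0\le2h_j<\min\{u^2,v^2\}$, we have $|e_u|\le h_j/|u|\le1/2$, and likewise for $e_v$.

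Put $q=d-e\in\ker J$ and $\|q\|_D^2=q^TDq$. By (5),

$$
q^T(W+\mu D)q=-q^T(\nabla\phi_\mu+We).
$$

The left side is at least $\vartheta\|q\|^2$ and at least $\mu\|q\|_D^2-\Gamma\|q\|^2$. It is therefore at least $\mu\vartheta\|q\|_D^2/(\vartheta+\Gamma)$. By (4), the right side is at most $C\|q\|_D$. Thus $q$ and $d$ are bounded, and $G=\nabla f+Wd$ satisfies $\|G\|_\infty\le C_1$ for a constant $C_1$.

*Slacks bounded below.* After changing signs, assume $u,v>0$. Suppose that $1-u^2\le1/16$ and $d_u>0$. The equation $ud_u+vd_v=-h_j$ gives $d_v\le-h_j\le0$. We claim that

$$
\beta'(v)+D_vd_v\le4\Gamma.\tag{7}
$$

For $v\le3/4$, this follows from (4). For $v>3/4$, we have $h_j\ge1/4$. With $s=1-v$, the left side of (7) is then at most $s^{-1}-(4\Gamma s^2)^{-1}\le\Gamma$.

Eliminating $\nu_j$ from the two rows of (5) gives

$$
v\big[G_u+\mu\beta'(u)+\mu D_ud_u\big]=u\big[G_v+\mu\beta'(v)+\mu D_vd_v\big].
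$$

Since $h_j\ge0$, we have $v\ge\sqrt{1-u^2}$. Consequently,

$$
\frac{2u}{\sqrt{1-u^2}}\le v\beta'(u)\le\frac{2C_1}{\mu}+4\Gamma.
$$

Hence there is $\eta>0$ such that $|x_l|$ cannot increase when $s_l<\eta$. If $s_l\ge\eta$, step 4 leaves a slack of at least $(1-\tau)\eta$. All iterates and trial points therefore lie in a compact subset of the open box.

*Termination.* It follows that $D$ and $\nu$ are bounded. The coordinates of the iterates are bounded away from zero, so $\|e\|\le C\|h\|_1$. Using (5),

$$
\nabla\phi_\mu^Td=-d^T(W+\mu D)d+\nu^Th\le-\vartheta\|d\|^2+C\|h\|_1.
$$

Thus $\rho$ is eventually constant. By (6) and Taylor's theorem, a trial step changes the penalty function by at most $\alpha\Delta+C\alpha^2\|d\|^2$. The first trial length is bounded below, and hence so is the accepted length.

The penalty function is bounded below, so $d\to0$. Equation (5) now gives $h\to0$ and $\nabla_xL=\nabla\phi_\mu+J^T\nu\to0$. Every complementarity product has absolute value $\mu$. The stage therefore ends, a contradiction. □

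### 3.3 Failure on almost every instance

**Theorem 3.3 (Typical false convergence)** *Fix a Hermitian $Q$. For almost every $b\in\mathbb C^n$, the following hold for problem (3).*

*(a) From every start in $U$, the stage outputs of Algorithm 1 satisfy $\mathcal R\to0$.*

*(b) At least $4^n-\binom{2n}n$ chambers have positive distance from the set of stationary points.*

*(c) If the start is uniformly distributed on the feasible torus, then with probability at least $1-1/\sqrt{\pi n}$ the entire run stays a positive distance from every stationary point.*

*Proof* Part (a) is Lemma 3.2 and holds for every $b$.

Write $z_j=e^{\mathrm i\theta_j}$. Stationarity means

$$
\operatorname{Im}\big(\bar z_j(Qz+b)_j\big)=0\qquad(j=1,\dots,n).\tag{8}
$$

For fixed $\theta$, these are $n$ independent real affine equations in $b$. Their solutions $(\theta,b)$ thus form a manifold of dimension $2n$. By Sard's theorem, almost every $b$ is a regular value of its projection to $\mathbb C^n$. For such $b$, all stationary points are nondegenerate.

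The solutions with some $\theta_j\in\frac\pi2\mathbb Z$ form finitely many manifolds of dimension $2n-1$, whose projections have measure zero. Hence, for almost every $b$, all stationary points also lie in $U$.

Replace $\bar z$ by an independent variable $w\in\mathbb C^n$. Each stationary point gives a solution of

$$
z_jw_j=1,\qquad w_j(Qz+b)_j=z_j(\bar Qw+\bar b)_j\qquad(j=1,\dots,n).\tag{9}
$$

This complex solution is isolated. Indeed, complex angles parametrize the first $n$ equations locally, and the remaining equations are the analytic continuation of (8), whose Jacobian is nonsingular.

Every equation in (9) has degree at most one in $z$ and at most one in $w$. The multihomogeneous Bézout theorem [13] bounds the number of isolated solutions by the coefficient of $s^nt^n$ in $(s+t)^{2n}$, namely $\binom{2n}n$. This is the count used for power-flow equations by Baillieul and Byrnes [5].

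A point of $U$ belongs to the closure of only one chamber. Thus at most $\binom{2n}n$ chamber closures contain a stationary point, and compactness gives (b). A uniform start lies in each chamber with probability $4^{-n}$. Lemma 3.1 and the inequality $\binom{2n}n\le4^n/\sqrt{\pi n}$ give (c). □

For every $\mu$, each chamber contains a barrier minimizer, because $\phi_\mu$ tends to infinity at the boundary of its part of the torus. Checking second-order necessary conditions for the barrier problem therefore cannot exclude these false limits.

The multipliers diverge at every false limit, since a bounded subsequence would produce a KKT point. Convergence results that assume bounded multipliers, such as [1, Corollary 5.2], remain correct. On (3), that assumption fails for most runs of Algorithm 1.

The loss in objective can be large even without spurious local minimizers. Take $Q=0$ and all $b_j\ne0$. The unique local minimizer has value $f_*=-2\sum_j|b_j|$. For an angle $\varphi$, the maxima of $\cos(\theta-\varphi)$ over the four closed quadrants sum to $1+\max\{|\cos\varphi|,|\sin\varphi|\}\le2$. The least feasible value in the closure of a random chamber thus has expectation at least $f_*/2$.

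## 4 A dimension criterion for false limits

Let (1) be regular up to redundancy, and fix $p\in F$. Let $\mathcal A$ index the active essential inequalities. Let $Z$ be an orthonormal basis of the common null space of $J(p)$ and the gradients $\nabla g_i(p)^T$, $i\in\mathcal A$.

An implied inequality is *tangent* at $p$ if $g_i(p)=0$ and $\nabla g_i(p)+J(p)^T\sigma_i=0$ for some $\sigma_i$. Let $\mathcal T$ index these inequalities. Their *contact forms* and *contact spaces* are

$$
A_i=-Z^T\Big(Q_i+\sum_j\sigma_{ij}H_j\Big)Z,\qquad V_i=\operatorname{range}A_i.
$$

The matrix $A_i$ is the Hessian at $p$ of $-g_i$ on the manifold $\{h=0,\ g_{\mathcal A}=0\}$. Near $p$ this manifold lies in $F$, so $A_i\succeq0$. Consider the condition

$$
\dim\sum_{i\in I}V_i>|I|\qquad(\emptyset\ne I\subseteq\mathcal T).\tag{10}
$$

It holds vacuously when no implied inequality is tangent.

### 4.1 Sufficiency

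**Theorem 4.1 (Exclusion of false limits)** *Let (1) be regular up to redundancy, and assume (10) at $p$. Let $x_k\to p$ satisfy $h(x_k)=0$ and $g(x_k)<0$. Suppose that $\lambda_k\ge0$, $\mathcal R(x_k,\lambda_k,\nu_k)\to0$, and*

$$
H_L(\lambda_k,\nu_k)+\sum_i\frac{\lambda_{i,k}}{|g_i(x_k)|}\nabla g_i(x_k)\nabla g_i(x_k)^T\succeq-CI\quad\text{on }\ker J(x_k).\tag{11}
$$

*Then the multipliers are bounded and $p$ is stationary. In particular, for every objective, $p$ is stationary whenever it is a limit of barrier minimizers as $\mu\to0$.*

*Proof* Put $\Lambda_k=\|\lambda_k\|_1$. Since $J(p)$ has full row rank, $\|\nu_k\|\le C(1+\Lambda_k)$ for large $k$. Suppose that $\Lambda_k\to\infty$ along a subsequence. Passing to a further subsequence, let $(\lambda_k,\nu_k)/\Lambda_k\to(\omega,\sigma)$. The support $I$ of $\omega$ is nonempty and consists of active inequalities, and

$$
\sum_{i\in I}\omega_i\nabla g_i(p)+J(p)^T\sigma=0.\tag{12}
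$$

We first show that $I\subseteq\mathcal T$. The vectors $v\in\ker J(p)$ with $\nabla g_i(p)^Tv<0$ for all $i\in\mathcal A$ form a nonempty relatively open set of tangent directions to $F$. The gradient of an active implied inequality is nonpositive on this set. It is therefore strictly negative there unless the inequality is tangent. Multiplying (12) by such a $v$ proves the claim. It follows that $\sigma=\sum_{i\in I}\omega_i\sigma_i$.

By LICQ, there is a smooth chart $x=\Phi(t,w)$ in which $w=(h(x),g_{\mathcal A}(x))$, $\Phi(0,0)=p$ and $D_t\Phi(0,0)=Z$. Write $x_k=\Phi(t_k,w_k)$ and $Z_k=D_t\Phi(t_k,w_k)$. The columns of $Z_k$ lie in $\ker J(x_k)$, and

$$
\Lambda_k^{-1}Z_k^TH_L(\lambda_k,\nu_k)Z_k\longrightarrow-\sum_{i\in I}\omega_iA_i.\tag{13}
$$

For large $k$ and all $t$ in a fixed ball, $\Phi(t,w_k)$ satisfies the essential constraints. Hence $r(t)=-g_i(\Phi(t,w_k))$ is nonnegative there for every $i$, and its first two derivatives are uniformly bounded. For a sufficiently large fixed $C_2$, Taylor's theorem at $t_k-\nabla r(t_k)/C_2$ gives

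$$
0\le r(t_k)-\frac{\|\nabla r(t_k)\|^2}{2C_2}.
$$

This is Glaeser's inequality [9]. It shows that

$$
a_{i,k}=\Big(\frac{\lambda_{i,k}}{\Lambda_k|g_i(x_k)|}\Big)^{1/2}Z_k^T\nabla g_i(x_k)
\qquad\text{satisfies}\qquad
\|a_{i,k}\|^2\le2C_2\frac{\lambda_{i,k}}{\Lambda_k}.
$$

Along a further subsequence, $a_{i,k}\to a_i$, with $a_i=0$ for $i\notin I$. Divide (11) by $\Lambda_k$ and use (13) to obtain

$$
\sum_{i\in I}a_ia_i^T\succeq\sum_{i\in I}\omega_iA_i\succeq0.
$$

The first matrix has rank at most $|I|$, and the second has range $\sum_{i\in I}V_i$. This contradicts (10). The multipliers are thus bounded, and $p$ is a KKT point.

A barrier minimizer has $\lambda_i=\mu/|g_i|$ and $\mathcal R\le\mu$. Its second-order necessary condition is (11) with $C=0$. □

Consider a product of unit spheres of dimension at least two, with coordinate bounds $[-1,1]$. At most one bound per sphere is active. The contact spaces are mutually orthogonal and have dimension at least two, so (10) holds everywhere.

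As a second example, introduce $w_e=t_i^2+t_j^2$ and $w_e\ge0$ for every edge $e=\{i,j\}$ of a graph. At the origin, (10) says exactly that the graph is a forest.

### 4.2 Necessity

**Theorem 4.2 (Sharpness of the criterion)** *Let $V_1,\dots,V_m$ be nonzero subspaces of $\mathbb R^d$ that violate (10). There are matrices $A_i\succeq0$ with ranges $V_i$ and a convex quadratic $f$ such that*

$$
\min f(t)\quad\text{subject to}\quad w_i=\tfrac12t^TA_it,\qquad w_i\ge0\quad(i=1,\dots,m)\tag{14}
$$

*has strict barrier minimizers, for all small $\mu$, converging to the nonstationary point $(0,0)$.*

*Proof* Choose an inclusion-minimal nonempty $I$ with $\dim\sum_{i\in I}V_i\le|I|$, and let $V=\sum_{i\in I}V_i$. Minimality, or $V_i\ne0$ when $|I|=1$, gives $\dim V=|I|$. Thus every subfamily of $I$ spans a space whose dimension is at least its size.

Rado's theorem [14] states that such a family has linearly independent representatives. Choose a basis $a_i\in V_i$, $i\in I$, of $V$. For $i\notin I$, choose any nonzero $a_i\in V_i$, taking $a_i\notin V$ whenever $V_i\not\subseteq V$.

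Let $I'=\{i:V_i\subseteq V\}$. Choose $u_0\in V$ with $a_i^Tu_0\ne0$ for all $i\in I'$. Writing $P$ for orthogonal projections, set

$$
A_i=a_ia_i^T+\epsilon P_{V_i},\qquad c=2\sum_{i\in I'}\frac{a_i}{a_i^Tu_0},\qquad f(t)=c^Tt+\tfrac12\|P_{V^\perp}t\|^2.
$$

Since $c^Tu_0=2|I'|$, we have $c\ne0$. The feasible set of (14) is a graph over $\mathbb R^d$, so the origin is not stationary.

Eliminate $w$ and substitute $t=\mu u+\eta v$, where $\eta=\sqrt\mu$, $u\in V$ and $v\in V^\perp$. Up to an additive constant, the barrier function divided by $\mu$ is

$$
c^Tu+\tfrac12\|v\|^2-\sum_{i\in I'}\log(u^TA_iu)-\sum_{i\notin I'}\log\big((\eta u+v)^TA_i(\eta u+v)\big).
$$

At $\eta=\epsilon=0$, this separates as

$$
\Big[c^Tu-2\sum_{i\in I'}\log|a_i^Tu|\Big]+\Big[\tfrac12\|v\|^2-2\sum_{i\notin I'}\log|a_i^Tv|\Big].
$$

The first bracket is stationary at $u_0$. Its Hessian is positive definite on $V$, because the vectors $a_i$, $i\in I'$, span $V$.

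In the second bracket, each linear form is nonzero on $V^\perp$. On any cell cut out by these forms, the bracket is strongly convex and tends to infinity both at the boundary and at infinity. It therefore has a nondegenerate minimizer $v_0$. If $V^\perp=\{0\}$, this bracket is absent.

The implicit function theorem continues $(u_0,v_0)$ to a nondegenerate local minimizer for all small $(\eta,\epsilon)$. Fix a small $\epsilon>0$ and let $\mu\to0$. Then $t\to0$. □

Theorem 4.2 chooses the contact forms within the prescribed subspaces. For a single inequality with nonzero contact form, the criterion is exact for each individual constraint system.

**Proposition 4.3 (One implied inequality)** *Let (1) be regular up to redundancy. Suppose that exactly one inequality is active at $p$, and that it is implied and tangent, with contact form $A\ne0$. Then $p$ is a nonstationary limit of barrier minimizers for some quadratic objective if and only if $\operatorname{rank}A=1$.*

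*Proof* Theorem 4.1 excludes larger ranks. Suppose that the rank is one. The splitting lemma gives smooth coordinates $t=(t_1,t')$ on $\{h=0\}$, centered at $p$, in which the active slack is $t_1^2/2+e(t')$ and $e$ vanishes to second order. Since $e\ge0$, its cubic terms also vanish.

Extend $t_1+\|t'\|^2$ smoothly to the ambient space, and let $f$ be its quadratic Taylor polynomial at $p$. On the manifold, $f=t_1+\|t'\|^2+O(\|t\|^3)$, so $p$ is not stationary. The barrier function is

$$
\phi=f+\mu\psi-\mu\log\big(t_1^2/2+e(t')\big),
$$

where the smooth function $\psi$ collects the inactive inequalities.

Put $t=\mu(a,v)$. Near $a=2$, the equations $\partial_{t_1}\phi=0$ and $\mu^{-1}\nabla_{t'}\phi=0$ extend smoothly to $\mu=0$. There they become

$$
1-2/a=0,\qquad 2v+\nabla_{t'}\psi(0)=0.
$$

The implicit function theorem gives critical points $t=O(\mu)$. At these points, the diagonal blocks of $\nabla^2\phi$ are $1/(2\mu)+O(1)$ and $2I+O(\mu)$, and the off-diagonal block is $O(\mu)$. They are strict local minimizers for small $\mu$. □

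## 5 Certificates and bound relaxation

### 5.1 A certificate valid for every description

The next result uses no constraint qualification. Its proof is the penalization argument of Ekeland's variational principle [8].

**Theorem 5.1 (A sharp stationarity certificate)** *In any QCQP (1), let $x\in F$, $\lambda\ge0$ and $\nu$ be given. Set $\varepsilon=\|\nabla_xL(x,\lambda,\nu)\|$ and $\gamma=-\lambda^Tg(x)$, and choose $K>0$ with $H_L+KI\succeq0$. There is $y\in F$ such that*

$$
\|y-x\|\le\sqrt{2\gamma/K},\qquad \chi(y)\le\varepsilon+\sqrt{2K\gamma}.\tag{15}
$$

*The factor $\sqrt2$ in the bound on $\chi$ cannot be reduced.*

*Proof* For every $y\in F$,

$$
f(y)\ge L(y,\lambda,\nu)\ge f(x)-\gamma-\varepsilon\|y-x\|-\tfrac12K\|y-x\|^2.\tag{16}
$$

If $\gamma=0$, this gives $\chi(x)\le\varepsilon$. Otherwise set $r=\sqrt{2\gamma/K}$ and $a=\varepsilon+\sqrt{2K\gamma}$. Minimize $f(y)+a\|y-x\|$ over the feasible points with $\|y-x\|\le r$. By (16), no point at distance $r$ has a lower value than $x$. Some minimizer $y$ therefore lies in the open ball. The triangle inequality gives $\nabla f(y)^Tv\ge-a\|v\|$ for all $v\in T_F(y)$, which proves (15).

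At the barrier minimizer of (2), take $\varepsilon=0$, $\gamma=\mu$ and $K=c^2/(2\mu)$. Then $\sqrt{2K\gamma}=c$ and $r=2\mu/c$. On the feasible part of that ball, $\chi=c/\sqrt{1+t^2}$ tends uniformly to $c$ as $\mu\to0$. □

Take $K=\max\{1,-\lambda_{\min}(H_L)\}$. If (1) is regular up to redundancy, lower semicontinuity of $\chi$ shows that every limit of feasible points satisfying

$$
\varepsilon+\sqrt{2K\gamma}\longrightarrow0\tag{17}
$$

is stationary. Conversely, every stationary point has multipliers for which this quantity is zero. Any larger $K$ may also be used, such as one plus the norm of a correction that convexifies the Lagrangian.

### 5.2 The relaxation threshold

Replace every inequality by $g_i\le\delta$, without trying to identify the implied ones.

**Theorem 5.2 (Exact threshold for relaxation)** *Let $\mu_k,\delta_k>0$ tend to zero.*

*(a) Suppose that $\mu_k^2/\delta_k\to0$ and that (1) is regular up to redundancy. Let $x_k\to p$ and $\lambda_k\ge0$ satisfy*

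$$
\nabla_xL(x_k,\lambda_k,\nu_k)\to0,\qquad \|h(x_k)\|=o(\delta_k),
$$

$$
g_i(x_k)<\delta_k,\qquad \lambda_{i,k}\big(\delta_k-g_i(x_k)\big)\le\mu_k\qquad(i=1,\dots,m).
$$

*Then $p$ is stationary.*

*(b) If $\mu_k^2/\delta_k\not\to0$, then for some $c>0$ the relaxed barrier problems of (2) have strict local minimizers that converge, along a subsequence, to the nonstationary origin.*

*Proof* For (a), the limit $p$ is feasible. Under LICQ, the distance to $F$ near $p$ is at most a constant times the violation of the essential constraints [15]. Dropping the index $k$, choose $y\in F$ with $\|y-x\|\le C\delta$.

Put $\Lambda=1+\|\lambda\|_1$. Full row rank of $J(p)$ gives $\|\nu\|\le C\Lambda$, and hence $\|H_L\|\le C\Lambda$. The quadratic $\psi=\lambda^Tg+\nu^Th$ satisfies

$$
\psi(x)\ge(\Lambda-1)\delta-m\mu-o(\delta)\Lambda,
$$

and its gradient $\nabla_xL-\nabla f$ at $x$ is bounded. For large $k$, it follows that

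$$
0\ge\psi(y)\ge\psi(x)-C\delta-C\Lambda\delta^2\ge\tfrac12\Lambda\delta-C(\mu+\delta).
$$

Thus $\Lambda\le C(\mu+\delta)/\delta$, and the gap at $y$ is $\gamma=-\psi(y)\le C(\mu+\delta)$. Using the same multipliers at $y$, we obtain

$$
\varepsilon\le o(1)+C\Lambda\delta\longrightarrow0,\qquad K\gamma\le C\,\frac{(\mu+\delta)^2}{\delta}\longrightarrow0.
$$

This is (17), so $p$ is stationary.

For (b), choose $c>0$ with $2c^2\delta_k<\mu_k^2$ along a subsequence. The relaxed barrier function is $ct-\mu\log(\delta+t^2/2)$. Its derivative has the sign of $ct^2/2-\mu t+c\delta$. The larger root,

$$
t=\frac{\mu+\sqrt{\mu^2-2c^2\delta}}{c},
$$

is a strict local minimizer and tends to zero. □

## 6 Discussion and conclusion

On constant-modulus problems with their implied coordinate bounds, Algorithm 1 completes every barrier stage and usually certifies a nonstationary point. For problems that are regular up to redundancy, condition (10) identifies the arrangements of nonzero contact spaces that always exclude false limits of barrier minimizers. The test (17) rejects false limits, and a relaxation with $\mu^2/\delta\to0$ prevents them.

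Theorem 3.3 does not cover restoration steps, second-order corrections or dual regularization, which may leave $U$. It also does not cover solvers that relax their bounds, as Ipopt does by default [18]. The false barrier minimizers are a property of the unrelaxed formulation and exist whichever steps are used. With several tangent inequalities, failure of (10) does not imply a false limit for every choice of contact forms. A zero contact form requires higher-order information.

We have not rerun the experiments of [1], whose solvers contain steps outside Algorithm 1. The mechanism proved here is therefore a candidate explanation of the reported objective gaps. It can be tested by deleting the implied bounds, recomputing the multipliers at the stored final points, and evaluating the residual again.

## References

[1] F. B. Akoa. Tangent excess and persistent difference-of-convex regularization for nonconvex QCQPs. Research Square preprint, 2026. https://doi.org/10.21203/rs.3.rs-11732465/v1.

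[2] R. Andreani, J. M. Martínez, A. Ramos, and P. J. S. Silva. Strict constraint qualifications and sequential optimality conditions for constrained optimization. *Mathematics of Operations Research*, 43:693–717, 2018.

[3] R. Andreani, J. M. Martínez, and B. F. Svaiter. A new sequential optimality condition for constrained optimization and algorithmic consequences. *SIAM Journal on Optimization*, 20:3533–3554, 2010.

[4] A. V. Arutyunov. *Optimality Conditions: Abnormal and Degenerate Problems*. Kluwer, 2000.

[5] J. Baillieul and C. I. Byrnes. Geometric critical point analysis of lossless power system models. *IEEE Transactions on Circuits and Systems*, 29:724–737, 1982.

[6] R. H. Byrd, M. Marazzi, and J. Nocedal. On the convergence of Newton iterations to non-stationary points. *Mathematical Programming*, 99:127–148, 2004.

[7] A. Deza, E. Nematollahi, and T. Terlaky. How good are interior point methods? Klee–Minty cubes tighten iteration-complexity bounds. *Mathematical Programming*, 113:1–14, 2008.

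[8] I. Ekeland. On the variational principle. *Journal of Mathematical Analysis and Applications*, 47:324–353, 1974.

[9] G. Glaeser. Racine carrée d'une fonction différentiable. *Annales de l'Institut Fourier*, 13:203–210, 1963.

[10] N. I. M. Gould and Ph. L. Toint. A note on the convergence of barrier algorithms to second-order necessary points. *Mathematical Programming*, 85:433–438, 1999.

[11] G. Haeser, O. Hinder, and Y. Ye. On the behavior of Lagrange multipliers in convex and nonconvex infeasible interior point methods. *Mathematical Programming*, 186:257–288, 2021.

[12] M. Kočvara. Failure modes of interior-point SDP solvers on moment–SOS hierarchies. arXiv:2610.17261, 2026.

[13] A. Morgan and A. Sommese. A homotopy for solving general polynomial systems that respects m-homogeneous structures. *Applied Mathematics and Computation*, 24:101–113, 1987.

[14] R. Rado. A theorem on independence relations. *Quarterly Journal of Mathematics*, 13:83–89, 1942.

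[15] S. M. Robinson. Stability theory for systems of inequalities, Part II: Differentiable nonlinear systems. *SIAM Journal on Numerical Analysis*, 13:497–513, 1976.

[16] A. Wächter and L. T. Biegler. Failure of global convergence for a class of interior point methods for nonlinear programming. *Mathematical Programming*, 88:565–574, 2000.

[17] A. Wächter and L. T. Biegler. Line search filter methods for nonlinear programming: motivation and global convergence. *SIAM Journal on Optimization*, 16:1–31, 2005.

[18] A. Wächter and L. T. Biegler. On the implementation of an interior-point filter line-search algorithm for large-scale nonlinear programming. *Mathematical Programming*, 106:25–57, 2006.
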